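# On Compressing Twice: Which Gradient Compressors Preserve Descent in Both Directions?

Claude

*Autonomous unpublished manuscript*

## Abstract

In bidirectional compression, the workers compress their stochastic gradients and the master compresses the average of the messages. Without error feedback, the analysis needs the result to be a descent direction in expectation. Under symmetric gradient noise, a single application of Top $k$, scaled sign, low-rank truncation or normalization never reverses descent. We ask which operators keep this property when they are applied twice.

We classify the scale-free operators that do. They are the ones that act coordinate by coordinate in some orthonormal basis, so that their layer-wise and entire-model forms agree in that basis. In particular, majority vote is the only scale-invariant rule, up to rotation and coordinate weights. If the workers use Top $k$ with $k\ge2$, a homogeneous master operator must be unbiased up to one factor per layer. Bidirectional Top $k$ can diverge exponentially with two identical workers and Gaussian noise, on a convex problem where compressing in either direction alone converges linearly. Correlation between layers suffices to make the entire-model version diverge while the layer-wise version converges.

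## 1 Introduction

Dutta et al. (2020) pointed out that compression is usually analyzed on the entire gradient but implemented layer by layer. Their framework uses an operator $Q_W$ at the workers and an operator $Q_M$ at the master, and stores no compression error. Its convergence theory rests on a descent condition, their Assumption 6. They verify this condition for unbiased operators, Random $k$ and signSGD. They also list Top $k$ among the methods covered, but do not verify the condition for it.

Some restriction on the noise is needed, because a single application of a biased operator can already fail (Karimireddy et al. 2019; Beznosikov et al. 2023). One remedy is error feedback, which also works in both directions (Tang et al. 2019). For memoryless methods, the usual restriction is symmetry of the noise. Symmetry gives descent for one application of a coordinate-wise or radial map (Polyak and Tsypkin 1979; Chen, Wu, and Hong 2020; Jakovetić et al. 2023; Armacki et al. 2024). It also gives descent for two applications of the sign, that is, for majority vote (Bernstein et al. 2018; 2019).

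A small example shows that Top $k$ is different. Let the gradient be $\mu=(3,4)$, and let two workers independently add noise that is uniform on $\{\pm(300,0),\pm(200,200)\}$. Their Top 1 messages are uniform on
$$(303,0),\quad(-297,0),\quad(0,204),\quad(-197,0).$$
The mean message is $(-191,204)/4$, whose inner product with $\mu$ is positive. If the master also applies Top 1, the mean update becomes $(-1134,816)/32$, whose inner product with $\mu$ is $-138/32$.

This raises three questions. Which operators can be used in both directions? Which master operators can follow Top $k$? Does splitting the model into layers help? Our contributions are as follows.

**A classification.** Among scale-free operators, only weighted signs and linear projections survive two applications (Theorem 1). After Top $k$, only essentially unbiased master operators do (Theorem 2). Within these classes, the short list of cases verified by Dutta et al. is therefore forced.

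**Divergence under Gaussian noise.** For Top $k$, scaled sign and low-rank truncation, descent fails with Gaussian noise and any number $n\ge2$ of identical workers (Theorem 3). Unlike in the earlier counterexamples, each compression step is harmless by itself.

**A separation between layer-wise and entire-model compression.** For Gaussian noise that is uncorrelated within layers, layer-wise bidirectional Top $k$ always descends, while the entire-model version can diverge (Theorem 4).

Theorem 1 resembles characterizations of coordinate-wise medians in spatial voting (Kim and Roush 1984; Gershkov, Moldovanu, and Shi 2020). Those results concern strategic voters, whereas our workers are honest and identically distributed. Paz, Danjou, and El Mhamdi (2026) study the optimality of majority vote against adversarial workers, with the sign messages fixed in advance. We know of no earlier classification by descent.

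## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ with $n$ workers by the iteration
$$x_{t+1}=x_t-\eta_t\,Q_M\Big(\frac1n\sum_{i=1}^n Q_W\big(\nabla f(x_t)+\xi_t^i\big)\Big).\tag{1}$$
The coordinates are divided into $L$ layers of sizes $d_1,\dots,d_L$. A layer-wise operator acts on each layer separately.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $x^j$ is the $j$th layer of $x$. We index workers by $i$ and coordinates by $l$. We write $Z_V$ for a vector with law $\mathcal N(0,V)$. For a compact convex set $K$, let $h_K(x)=\max_{c\in K}\langle c,x\rangle$. The vector $x$ *exposes* $a\in K$ if $a$ is the only maximizer. A map $Q$ is *monotone* if $\langle Q(x)-Q(y),x-y\rangle\ge0$ for all $x,y$. It has *degree $p$* if $Q(sx)=s^pQ(x)$ for all $s>0$.

## 3 Descent under Bidirectional Compression

### Setup

**Assumption 1** (Symmetric noise). Given the past, $\xi^1_t,\dots,\xi^n_t$ are independent copies of a square-integrable vector $\xi$ with the same law as $-\xi$. This law may depend on $x_t$.

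**Assumption 2** (Operators). Every operator is Borel, odd, and satisfies $\|Q(x)\|\le B(1+\|x\|)$ for some $B$.

For a gradient $\mu$, define
$$G(\mu)=Q_M\Big(\frac1n\sum_iQ_W(\mu+\xi^i)\Big),\qquad D(\mu)=\mathbb E\langle G(\mu),\mu\rangle .$$
A randomized master operator affects $D$ only through its mean $x\mapsto\mathbb EQ_M(x)$. In that case Assumption 2 refers to the mean.

**Definition 1** (Safe pair). The pair $(Q_W,Q_M)$ is *$n$-safe* if $D(\mu)\ge0$ for every $\mu$ and every noise law allowed by Assumption 1.

This asks only that the expected update never point uphill.

**Definition 2** (Scale-free operator). An operator is *scale-free* if it is of one of two kinds.

1. A *direction operator* is a monotone operator of degree 0.
2. A *projection operator* has degree 1 and maps each $x$ to a nearest point of a closed set $C$ that is invariant under multiplication by real scalars.

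Direction operators include the sign, normalization, the matrix sign used in Muon, and linear maximization over any norm ball. Projection operators include Top $k$, the scaled sign $\|x\|_1\operatorname{sign}(x)/d$, and rank-$r$ truncation. Ties may be broken in any odd and homogeneous way. Both classes contain the layer-wise versions of their members.

**Lemma 1.** *For every $n$:*

1. *$(Q,\mathrm{Id})$ is $n$-safe if and only if $Q$ is monotone. Every scale-free operator is monotone.*
2. *Let $Q$ be scale-free with range spanning $\mathbb R^d$, and let the noise be nondegenerate Gaussian. Then $D(\mu)>0$ for all $\mu\ne0$, both for $(Q,\mathrm{Id})$ and for $(\mathrm{Id},Q)$.*
3. *If $Q_W$ and $Q_M$ apply nondecreasing functions to the coordinates in a common orthonormal basis, then the pair is $n$-safe.*

The lemma follows from the symmetrization used in the works cited above. By part 1, requiring monotonicity in Definition 2 discards only operators that already fail in one direction.

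## 4 Convergence Analysis

All proofs are in the Appendix. Our main result is a converse to part 3 of Lemma 1.

**Theorem 1** (The same operator in both directions). *Let $Q$ be scale-free, and let $(Q,Q)$ be $n$-safe for infinitely many $n$.*

1. *If $Q$ is a projection operator, then it is the orthogonal projection onto a linear subspace.*
2. *If $Q$ is a direction operator, then there are orthonormal vectors $u_1,\dots,u_m$ and weights $r_l>0$ such that*
$$Q(x)=\sum_{l=1}^m r_l\operatorname{sign}(\langle x,u_l\rangle)\,u_l$$
*whenever all $\langle x,u_l\rangle$ are nonzero.*

*Conversely, with $\operatorname{sign}(0)=0$, these operators give $n$-safe pairs for every $n$.*

**Remark 1.** Every other scale-free operator fails for all sufficiently large $n$. This includes normalization and the matrix sign on any layer with more than one entry, and every nonlinear projection operator.

We next allow the master to use a different operator.

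**Theorem 2** (What can follow Top $k$). *Let $Q_W$ be layer-wise Top $k_j$ with $2\le k_j<d_j$, where $L=1$ is allowed. Let $Q_M$ be a possibly randomized operator whose mean has degree 0 or 1 and is continuous almost everywhere. If the pair is $n$-safe for infinitely many $n$, then there are $\lambda_j\ge0$ such that*
$$\mathbb EQ_M(x)=(\lambda_1x^1,\dots,\lambda_Lx^L)\quad\text{for almost every }x.$$
*Conversely, if this identity holds for every $x$, the pair is $n$-safe for every $n$.*

For these safe pairs, descent can be quantified.

**Proposition 1.** *Let $Q_W$ be layer-wise Top $k_j$, and let $\mathbb EQ_M(x)=(\lambda_jx^j)_j$ with $\lambda_j\ge0$. Suppose that the law of the noise in layer $j$ dominates the measure $\beta\,\mathcal N(0,\tau_j^2I)$, where $\beta,\tau_j>0$. Then*
$$D(\mu)\ge\beta\sum_j\lambda_j\frac{k_j}{d_j}\|\mu^j\|^2 .$$

**Remark 2.** With $\beta=1$ and Random $k$ at the master, this is the bound that Dutta et al. obtain for Random $k$ on both sides. More generally, suppose that $f$ is $\mathcal L$-smooth, $D(\mu)\ge c\|\mu\|^2$, and $\mathbb E\|G(\mu)\|^2\le\rho\|\mu\|^2+\sigma^2$. For a constant step $\eta\le c/(\mathcal L\rho)$, the standard descent lemma gives
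$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-\inf f)}{c\eta T}+\frac{\mathcal L\eta\sigma^2}{c}.$$
This is an $\mathcal O(T^{-1/2})$ rate, without error feedback or growing batches.

The proofs of Theorems 1 and 2 use many workers and discrete noise. For the common projection operators, neither is needed.

**Theorem 3** (Gaussian noise). *Let $Q$ be one of the following:*

- *Top $k$ with $1\le k<d$;*
- *the scaled sign with $d\ge2$;*
- *rank-$r$ truncation of $p\times q$ matrices, with $1\le r<\min(p,q)$.*

*For every $n\ge2$, there are a nondegenerate centered Gaussian noise and a gradient $\mu$ for which $(Q,Q)$ has $D(\mu)<0$.*

Failure of descent at one vector is enough to defeat the algorithm.

**Proposition 2.** *Fix $v$ and a symmetric noise $\xi$, and let $f(x)=\frac12\langle v,x\rangle^2$ and $\langle v,x_0\rangle=1$. In parts 1 and 2, the stochastic gradients are $\langle v,x\rangle(v+\xi)$.*

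1. *Let both operators have degree 1. If $D(v)=-\gamma<0$, then for all deterministic step sizes $\eta_t\ge 0$,*
$$\mathbb Ef(x_T)\ge f(x_0)\prod_{t<T}(1+\gamma\eta_t)^2 .$$
*If $D(v)>0$, then $\mathbb Ef(x_T)$ decays geometrically for every sufficiently small constant step size.*
2. *Let $Q_M$ have degree 0 and $Q_W$ degree 0 or 1. If $D(v)<0$, then for every constant step size, $f(x_t)\to\infty$ with positive probability.*
3. *Let the stochastic gradients be $\nabla f(x)+\xi$ instead, with $\xi$ nondegenerate Gaussian. If $D(v)<0$, then $f(x_t)>1/8$ for all $t$ with probability at least $1-C_0\sum_t\eta_t^2$, where $C_0$ does not depend on the step sizes.*

**Remark 3.** The oracle in part 1 is unbiased and satisfies the strong growth condition with no additive term. Theorem 3 thus gives exponential divergence under Assumptions 1–5 of Dutta et al. Their propositions are not contradicted, because Assumption 6 fails. By Lemma 1, removing either compression step restores linear convergence on the same problem.

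**The effect of the layers.** Theorem 3 can be applied inside one layer, so layers do not help against arbitrary noise. They do protect against correlation between layers.

**Theorem 4.** *Let $n,L\ge2$. Consider noise $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ and distinct coordinates of the same layer are uncorrelated.*

1. *Let both operators be layer-wise Top $k$, with any budgets of at least one coordinate per layer. For every such $\Sigma$, there is $c>0$ with $D(\mu)\ge c\|\mu\|^2$ for all $\mu$.*
2. *Let both operators be entire-model Top $k$, with any $1\le k<d$. For some such $\Sigma$ and some $\mu$, we have $D(\mu)<0$.*

By Proposition 2, there is therefore a convex problem on which sending one coordinate per layer converges linearly, while sending the largest $d-1$ coordinates of the entire model diverges exponentially.

## 5 Conclusion

Under symmetric noise, monotonicity is exactly what one compression step needs in order to avoid ascent. For scale-free operators, a second step forces a coordinate-wise structure.

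Our negative results concern worst-case noise and memoryless methods, and we have not measured how often ascent occurs in training. The constant in Theorem 4 can be exponentially small in $nd$, so that separation is qualitative. Operators with a built-in scale, such as lattice quantizers, remain unclassified.

## References

- Armacki, A.; Yu, S.; Sharma, P.; Joshi, G.; Bajović, D.; Jakovetić, D.; and Kar, S. 2024. Nonlinear stochastic gradient descent and heavy-tailed noise: A unified framework and high-probability guarantees. arXiv:2410.13954.
- Bernstein, J.; Wang, Y.-X.; Azizzadenesheli, K.; and Anandkumar, A. 2018. signSGD: Compressed optimisation for non-convex problems. *ICML*.
- Bernstein, J.; Zhao, J.; Azizzadenesheli, K.; and Anandkumar, A. 2019. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*.
- Beznosikov, A.; Horváth, S.; Richtárik, P.; and Safaryan, M. 2023. On biased compression for distributed learning. *JMLR* 24.
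- Chen, X.; Wu, Z. S.; and Hong, M. 2020. Understanding gradient clipping in private SGD: A geometric perspective. *NeurIPS*.
- Danzer, L., and Grünbaum, B. 1962. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.* 79.
- Dutta, A.; Bergou, E. H.; Abdelmoniem, A. M.; Ho, C.-Y.; Sahu, A. N.; Canini, M.; and Kalnis, P. 2020. On the discrepancy between the theoretical analysis and practical implementations of compressed communication for distributed deep learning. *AAAI*. arXiv:1911.08250.
- Gershkov, A.; Moldovanu, B.; and Shi, X. 2020. Monotonic norms and orthogonal issues in multidimensional voting. *J. Econ. Theory*.
- Jakovetić, D.; Bajović, D.; Sahu, A. K.; Kar, S.; Milošević, N.; and Stamenković, D. 2023. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. *SIAM J. Optim.* 33.
- Karimireddy, S. P.; Rebjock, Q.; Stich, S.; and Jaggi, M. 2019. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
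- Kim, K. H., and Roush, F. W. 1984. Nonmanipulability in two dimensions. *Math. Social Sci.* 8.
- Motzkin, T. 1935. Sur quelques propriétés caractéristiques des ensembles convexes. *Rend. Accad. Naz. Lincei* 21.
- Paz, H.; Danjou, A.; and El Mhamdi, E. M. 2026. Robust binary-compressed communication in distributed learning and the optimality of SignSGD. arXiv:2612.02170.
- Polyak, B. T., and Tsypkin, Ya. Z. 1979. Adaptive estimation algorithms: Convergence, optimality, stability. *Autom. Remote Control* 40.
- Tang, H.; Yu, C.; Lian, X.; Zhang, T.; and Liu, J. 2019. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. *ICML*.

## Appendix: Proofs

Besides standard convex analysis, we use two classical theorems.

- A closed subset of $\mathbb R^d$ in which every point of $\mathbb R^d$ has a unique nearest point is convex (Motzkin 1935).
- A subset of $\mathbb R^d$ with $\langle a-b,a-c\rangle\ge0$ for all its points $a,b,c$ has at most $2^d$ elements (Danzer and Grünbaum 1962).

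### A.1 Potentials and the proof of Lemma 1

Every scale-free operator satisfies $Q(x)\in\partial\varphi(x)$ for an even convex function $\varphi$, which we call its *potential*.

For a direction operator, let $K$ be the closed convex hull of its range, which is compact and symmetric. Letting $s\to\infty$ in $\langle Q(x)-Q(y),sx-y\rangle\ge0$ shows that $Q(x)$ maximizes $\langle\cdot,x\rangle$ on $K$. So we take $\varphi=h_K$.

For a projection operator, we take
$$\varphi(x)=\max_{c\in C}\big(\langle c,x\rangle-\tfrac12\|c\|^2\big)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,C)^2.\tag{2}$$
Here $\partial\varphi(x)$ is the convex hull of the points of $C$ nearest to $x$.

In both cases $Q$ is continuous wherever $\varphi$ is differentiable, hence almost everywhere. Moreover, as $\varepsilon\downarrow0$,
$$Q(z+\varepsilon x_\varepsilon)\to a\quad\text{if }x_\varepsilon\to x\text{ and }x\text{ exposes }a\in\partial\varphi(z).\tag{3}$$
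Indeed, any limit point $c$ lies in $\partial\varphi(z)$, and monotonicity of $\partial\varphi$ gives $\langle c-a,x\rangle\ge0$.

*Proof of Lemma 1.* Reversing the signs of all the noise vectors and using oddness gives
$$D(\mu)=\tfrac12\mathbb E\langle G(\mu)-G(-\mu),\mu\rangle,\tag{4}$$
where both terms use the same noise. The integrand is nonnegative for $(Q,\mathrm{Id})$ with $Q$ monotone. In part 3 it is nonnegative coordinate by coordinate.

For the converse in part 1, take $\mu=(x-y)/2$ and $\xi=\pm(x+y)/2$. Then $D(\mu)=\frac14\langle Q(x)-Q(y),x-y\rangle$. Scale-free operators are monotone because they select subgradients.

For part 2, the subgradient inequality and symmetry give
$$\mathbb E\langle Q(\mu+\xi),\mu\rangle\ge\mathbb E\big[\tfrac12\varphi(\xi+\mu)+\tfrac12\varphi(\xi-\mu)-\varphi(\xi)\big].$$
The integrand is continuous and nonnegative, and it equals $\varphi(\mu)>0$ at $\xi=0$. So the expectation is positive. For $(\mathrm{Id},Q)$, apply this to the averaged noise. ∎

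### A.2 Two lemmas on ties

Let $Q_W$ be scale-free with potential $\varphi$. Let $S$ be the set of its values at points where $\varphi$ is differentiable. For a projection operator, $S=C$. For a direction operator, $S$ is the set of exposed points of $K$. Let $\mathcal V$ be the set of positive definite matrices that are finite nonnegative combinations of matrices $cc^\top$ with $c\in S$.

For $V\succ0$, define the Gaussian linearization (Bussgang matrix) of the master operator:
$$A(V)=\frac{\partial}{\partial v}\,\mathbb EQ_M(v+Z_V)\Big|_{v=0}=\mathbb E\big[Q_M(Z_V)Z_V^\top\big]V^{-1}.$$

**Lemma 2.** *Let $Q_M$ have degree 0 or 1 and be continuous almost everywhere. Let the pair be $n$-safe for infinitely many $n$. If $x$ and $y$ expose points $a$ and $b$ of the same set $\partial\varphi(z)$, then*
$$\langle A(V)(a-b),x-y\rangle\ge0\qquad\text{for all }V\in\mathcal V .$$

*Proof.* Rescaling $V$ multiplies $A(V)$ by a positive number. We may therefore assume that $V$ is the covariance of $Q_W(\zeta)$, where $\zeta$ is symmetric and takes finitely many values, all of them differentiability points of $\varphi$.

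Fix $\tau>0$ and let $n>\tau^2$. Put $\mu=\varepsilon(x-y)/2$. Let the noise equal each of $\pm(z+\varepsilon(x+y)/2)$ with probability $\tau/(2\sqrt n)$, and let it be a copy of $\zeta$ otherwise. By (3), as $\varepsilon\downarrow0$ the corresponding messages tend to $a$, $-b$ and $Q_W(\zeta)$. Choose $\varepsilon=\varepsilon_n>0$ so that every message is within $1/n$ of its limit.

The messages are then independent and uniformly bounded. Their mean is $\tau(a-b)/(2\sqrt n)+\mathcal O(1/n)$, and their covariance tends to $V$. Let $Y_n$ be their sum divided by $\sqrt n$. By the central limit theorem, $Y_n$ converges in law to $\tau(a-b)/2+Z_V$, and its second moments are bounded.

By homogeneity, $G(\mu)$ is a fixed positive multiple of $Q_M(Y_n)$. The limit law has a density, so passing to the limit along the safe values of $n$ gives
$$\big\langle\mathbb EQ_M\big(\tau(a-b)/2+Z_V\big),\,x-y\big\rangle\ge0 .$$
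The left side vanishes at $\tau=0$ by oddness. Differentiating there proves the claim. ∎

**Lemma 3.** *Let $K$ be compact and convex, and let $A$ be symmetric with eigenprojections $P_1,\dots,P_m$. Suppose that $\langle A(a-b),x-y\rangle\ge0$ whenever $x,y$ expose $a,b\in K$. Then $K=P_1K+\dots+P_mK$.*

*Proof.* Write $h=h_K$. Replacing $x$ by $sx$ and letting $s\to\infty$ gives $\langle a,Ax\rangle\ge\langle b,Ax\rangle$ for every exposed $b$. The exposed points have closed convex hull $K$, so $a\in\partial h(Ax)$.

Hence the Lipschitz convex function $g(x)=h(Ax)$ satisfies $\nabla g=A\nabla h$ almost everywhere. In an orthonormal eigenbasis this reads $\partial_lg=\lambda_l\partial_lh$. Equality of mixed derivatives gives
$$(\lambda_l-\lambda_{l'})\,\partial_l\partial_{l'}h=0$$
as distributions. Thus the mixed derivatives between different eigenspaces vanish. Mollifying and using $h(0)=0$ gives $h(x)=\sum_rh(P_rx)$, which is the support function of $\sum_rP_rK$. ∎

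### A.3 Proof of Theorem 1

The converse is Lemma 1(3). For the forward direction, restrict gradients and noise to the span of the range of $Q$. We may then assume that this span is the whole space, so that there is some $V_0\in\mathcal V$.

Put $F(V)=\mathbb E\varphi(Z_V)$, which is continuous on the positive semidefinite matrices. The matrix $A(V)$ is the Hessian at zero of $v\mapsto\mathbb E\varphi(v+Z_V)$. It is therefore symmetric, and the heat equation gives
$$\mathrm dF=\tfrac12\operatorname{tr}\big(A(V)\,\mathrm dV\big).\tag{5}$$
Below, $g_1,g_2,g_3$ are independent standard normal variables.

**Projection operators.** Fix $z$, and let $N$ be the set of its nearest points in $C$. For $c\in N$, optimality along the line $\mathbb Rc$ gives $\langle c,z\rangle=\|c\|^2$, so $\|c\|^2=2\varphi(z)$. Thus $N$ lies on a sphere about the origin, and it is exactly the set of extreme points of $\partial\varphi(z)$.

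Let $V\in\mathcal V$. By Lemmas 2 and 3, $\partial\varphi(z)$ is the sum of its projections onto the eigenspaces of $A(V)$. The components $P_rc$ of an extreme point can therefore be chosen independently of each other. Since $\|c\|$ is constant on $N$, so is each $\|P_rc\|$. Hence
$$a^\top A(V)a=b^\top A(V)b\qquad(a,b\in N,\ V\in\mathcal V).$$

By (5), $F(s\,aa^\top+(1-s)bb^\top+\varepsilon V_0)$ does not depend on $s\in[0,1]$. Let $\varepsilon\downarrow0$ and compare $s=1/2$ with $s=1$. For $Y=(g_1a+g_2b)/\sqrt2$, we obtain
$$\mathbb E\varphi(Y)=\mathbb E\varphi(g_1a)=\tfrac12\|a\|^2=\tfrac12\mathbb E\|Y\|^2 .$$
By (2), $Y\in C$ almost surely. Since $C$ is closed, it contains the span of $a$ and $b$. The midpoint $(a+b)/2$ would be strictly nearer to $z$ unless $a=b$.

So nearest points are unique, and $C$ is convex by Motzkin's theorem. Being invariant under real scalars, $C$ is a subspace.

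**Direction operators.** Apply Lemma 2 at $z=0$, where $\partial\varphi(0)=K$. It shows that $K$ has the following property, which depends only on $K$:

> (P) For every $V\in\mathcal V$, the matrix $A(V)$ satisfies the hypothesis of Lemma 3 for $K$.

We show by induction on the dimension that a symmetric convex body with (P) is a rectangular box. This proves the theorem, since $Q(x)\in\partial h_K(x)$. Dimension at most one is trivial.

*Step 1: reduction to scalar matrices.* Suppose that some $A(V)$ is not scalar. By Lemma 3, $K=K_1+K_2$, where $K_1$ and $K_2$ lie in complementary orthogonal subspaces of smaller dimension. The exposed points of $K$ are the sums of those of $K_1$ and $K_2$.

Take $V_1\in\mathcal V(K_1)$ and $V_2\in\mathcal V(K_2)$, rescaled to be covariances of symmetric laws on exposed points. The independent sum of these laws shows that $V_1\oplus V_2\in\mathcal V(K)$. The matrix $A(V_1\oplus V_2)$ is the direct sum of the matrices for the two factors. Varying only one component of $x$ and $y$ shows that each factor has (P), and induction applies.

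From now on, every $A(V)$ with $V\in\mathcal V$ is scalar.

*Step 2: the exposed points lie on a sphere.* By (5), $F$ is constant on the convex set $\{V\in\mathcal V:\operatorname{tr}V=1\}$. By homogeneity, $F(V)$ is a constant multiple of $\sqrt{\operatorname{tr}V}$ on the closure of $\mathcal V$. Taking $V=cc^\top$ gives $h_K(c)=R\|c\|$ for all $c\in S$, with a single constant $R$.

Since $\|c\|^2\le h_K(c)$, the body $K$ lies in the ball of radius $R$. The equality $h_K(c)=R\|c\|$ then forces $Rc/\|c\|\in K$. As $c$ is extreme and $0\in K$, it follows that $\|c\|=R$.

Rescale $K$ so that $R=1$. Since $\operatorname{tr}(A(V)V)=\mathbb E\langle Q(Z_V),Z_V\rangle=F(V)$, we have
$$A(V)=\sqrt{\frac{2}{\pi\operatorname{tr}V}}\;I\qquad(V\in\mathcal V).\tag{6}$$

*Step 3: an identity for three messages.* Define
$$\bar Q(z)=\lim_{\varepsilon\downarrow0}\mathbb EQ(z+\varepsilon Z_{V_0}).$$
The limit exists by (3), because almost every direction exposes a point of $\partial h_K(z)$. The map $\bar Q$ is odd, and $\bar Q(z)\in\partial h_K(z)\subseteq K$.

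Let $c_1,c_2,c_3\in S$ and $\alpha\in(0,\infty)^3$. The vector $Y=\sum_m\alpha_mg_mc_m+\varepsilon Z_{V_0}$, with $Z_{V_0}$ independent of the $g_m$, has covariance $V\in\mathcal V$. Gaussian regression gives $\mathbb E[g_lQ(Y)]=\alpha_lA(V)c_l$. Using (6) and letting $\varepsilon\downarrow0$,
$$\mathbb E\Big[g_l\,\bar Q\Big(\sum_m\alpha_mg_mc_m\Big)\Big]=\sqrt{\frac2\pi}\,\frac{\alpha_l}{\|\alpha\|}\,c_l=\mathbb E\Big[g_l\operatorname{sign}\Big(\sum_m\alpha_mg_m\Big)\Big]c_l .\tag{7}$$

For $\beta\in(0,\infty)^3$ and $s\in\{\pm1\}^3$, write $q_s=\bar Q(\sum_ms_m\beta_mc_m)$, and put
$$H_l(\beta)=\sum_ss_l\big(q_s-\operatorname{sign}(\langle s,\beta\rangle)\,c_l\big).$$
Equation (7) says that
$$\int_{(0,\infty)^3}\beta_lH_l(\beta)\,e^{-\sum_m\beta_m^2/(2\alpha_m^2)}\,\mathrm d\beta=0\qquad\text{for all }\alpha .$$
The function $H_l$ is bounded. Uniqueness of the Laplace transform, in the variables $\beta_m^2$, shows that it vanishes almost everywhere. Thus, for almost every $\beta$,
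$$\frac18\sum_ss_lq_s=\Big(\frac18\sum_ss_l\operatorname{sign}\langle s,\beta\rangle\Big)c_l,\qquad l=1,2,3.\tag{8}$$

*Step 4: $K$ is a polytope.* If $\beta_1>\beta_2+\beta_3$, the right side of (8) for $l=1$ is $c_1$. The left side is an average of points $s_1q_s\in K$. Since $c_1$ is extreme, all of these points equal $c_1$. In particular,
$$c_1\in\partial h_K(\beta_1c_1-\beta_2c_2+\beta_3c_3).$$
Letting $\beta\to(1,1,0)$ through such values shows that $c_1$ maximizes $\langle\cdot,c_1-c_2\rangle$ on $K$. Therefore
$$\langle a-b,a-c\rangle\ge0\qquad(a,b,c\in S).\tag{9}$$
By the Danzer–Grünbaum theorem, $S$ is finite. So $K$ is a polytope with vertex set $S$.

*Step 5: adjacent edges are orthogonal.* For $\beta$ near $(1,1,1)$, the right side of (8) is $c_l/2$. Adding the equations in pairs and using $q_{-s}=-q_s$ gives
$$q_{+++}+q_{++-}=c_1+c_2,\qquad q_{+++}+q_{+-+}=c_1+c_3,\qquad q_{+++}+q_{-++}=c_2+c_3 .$$

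Let $[a,a+u]$ and $[a,a+v]$ be distinct edges, and take $(c_1,c_2,c_3)=(a,a+u,a+v)$. Edges are faces, so the first two equations place $q_{+++}$ on both edges. Hence $q_{+++}=a$, and the third equation gives $a+u+v\in K$. All vertices are unit vectors, so
$$1\ge\|a+u+v\|^2=1+2\langle u,v\rangle .$$
Together with (9), this gives $\langle u,v\rangle=0$.

*Step 6: $K$ is a box.* The edges at each vertex are pairwise orthogonal and span the space. Fix a vertex $a$ with edge vectors $u_1,\dots,u_d$. Every other vertex has the form $a+\sum_lt_lu_l$ with $t_l\ge0$. Applying (9) at the vertex $a+u_l$ gives $t_l\le1$.

So $K$ lies in the box $a+\sum_l[0,1]u_l$. All corners of this box are unit vectors, because $\|a+u_l\|=\|a\|=1$ and the $u_l$ are orthogonal. Its other points have norm less than one. Hence every vertex of $K$ is a corner.

At any vertex of $K$, the $d$ orthogonal edges change disjoint nonempty sets of box coordinates, so each changes exactly one. Thus all neighboring corners are vertices of $K$, and $K$ is the whole box. ∎

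### A.4 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* The converse is Lemma 1(1), applied to each layer. For the forward direction, replace $Q_M$ by its mean $q$.

Take distinct coordinates $l,l'$ of layer $j$. Let $z$ have entries $1$ and $\mp1$ at these coordinates, the entry $2$ at $k_j-1$ further coordinates of the layer, and zeros elsewhere. Then $z$ has exactly two nearest messages $a,b$, and $u=a-b=e_l\pm e_{l'}$.

Whenever $\langle x,u\rangle>0$, the vector $x$ exposes $a$ and $-x$ exposes $b$. Lemma 2 gives $\langle A(V)u,x\rangle\ge0$ on this entire half-space. So $A(V)u$ is a nonnegative multiple of $u$.

It follows that $A(V)e_l\in\operatorname{span}(e_l,e_{l'})$ for every other $l'$ in the layer. Since $d_j\ge3$, the vector $e_l$ is an eigenvector. Since $e_l+e_{l'}$ is one too, the eigenvalues agree within the layer. Hence, for every $V\in\mathcal V$, the matrix $A(V)$ is diagonal, nonnegative, and constant on layers.

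All 2-sparse vectors are messages. So $\mathcal V$ contains every strictly diagonally dominant symmetric matrix with positive diagonal, and in particular a neighborhood of $I$.

Let $\Theta$ be one of the tempered distributions $\partial_{l'}q_l$ with $l\ne l'$, or $\partial_lq_l-\partial_{l'}q_{l'}$ with $l,l'$ in the same layer. We have shown that $\Theta$ annihilates $e^{-x^\top Wx/2}$ for all symmetric $W$ near $I$. Differentiating in $W$ shows that $\Theta$ annihilates $p(x)e^{-\|x\|^2/2}$ for every even polynomial $p$. The same holds for odd $p$, because $\Theta$ is even. Hermite functions span a dense subspace of the Schwartz space, so $\Theta=0$.

Thus $q_l$ depends only on $x_l$, and $q_l'(x_l)=q_{l'}'(x_{l'})$ within a layer. These derivatives must equal a constant $\lambda_j\ge0$. Oddness removes the constant of integration. ∎

*Proof of Proposition 1.* It suffices to treat one layer, with $\lambda_j=1$. The integrand of (4) is nonnegative, so it also suffices to treat $\xi\sim\mathcal N(0,\tau^2I)$ and $\beta=1$.

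The function $s\mapsto\langle Q_W(\xi+s\mu),\mu\rangle$ is nondecreasing and piecewise affine. Its slope is the sum of $\mu_l^2$ over the selected coordinates, and its mean at $s=0$ is zero. Therefore
$$D(\mu)\ge\int_0^1\sum_l\mu_l^2\,\pi_l(s)\,\mathrm ds,$$
where $\pi_l(s)$ is the probability that coordinate $l$ is selected from $\xi+s\mu$.

The magnitudes $|\xi_l+s\mu_l|$ are independent and stochastically increasing in $|\mu_l|$. Selection of $l$ is increasing in its own magnitude and decreasing in the others. Exchanging two means therefore shows that the $\pi_l(s)$ are ordered like the $|\mu_l|$. They sum to $k_j$, so Chebyshev's sum inequality bounds the integrand below by $(k_j/d_j)\|\mu\|^2$. ∎

### A.5 Proof of Theorem 3

For each operator, we choose $z$ and two of its nearest points $a,b$. With $u=a-b$ and $w=a+b$, we need two properties.

- **(a)** In $\partial\varphi(z)$, the vector $u$ exposes $a$, the vector $-u$ exposes $b$, and $\langle\cdot,w\rangle$ is constant.
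- **(b)** $Q$ is differentiable at $a$, its derivative is an orthogonal projection $P$, and $Pb\ne b$.

For Top $k$, take $z=(2,\dots,2,1,1,0,\dots,0)$ with $k-1$ twos. For the scaled sign, take $z=(1,\dots,1,0)$. In both cases there are exactly two nearest points, of equal norm, which gives (a). Near $a$, the operator projects onto a fixed subspace that does not contain $b$, which gives (b).

For rank-$r$ truncation, take $z=2I_{r-1}\oplus I_2\oplus0$. Its nearest points are $2I_{r-1}\oplus\theta\theta^\top\oplus0$ for unit vectors $\theta\in\mathbb R^2$. The choices $\theta=e_1,e_2$ satisfy (a). The derivative at $a$ is the projection onto the tangent space of the rank-$r$ matrices. This space does not contain $b$, which gives (b).

Since $Pa=a$ and $\|a\|=\|b\|$, we have
$$\kappa:=\langle Pu,w\rangle=\|b\|^2-\|Pb\|^2>0 .$$
Also $\|Q(a+v)-a\|\le2\|v\|$ for all $v$. By (b), oddness and homogeneity, there is thus a bounded, continuous, nondecreasing function $\omega$ with $\omega(0)=0$ such that
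$$\|Q(Ta+v)-Ta-Pv\|\le\|v\|\,\omega(\|v\|/|T|)\qquad(T\in\mathbb R\setminus\{0\}).\tag{10}$$

Let $X\sim\mathcal N(0,1)$ be independent of $Z_I$. For parameters $s,R,\varepsilon>0$, put
$$\xi=X(z+\varepsilon u)+\varepsilon^2Z_I,\qquad\mu=\varepsilon(su-Rw).$$
This noise is nondegenerate Gaussian. For $X\neq0$, a worker sends
$$X\,Q\Big(z+\varepsilon\,\frac{(X+s)u-Rw+\varepsilon Z_I}{X}\Big).$$
By (3) and (a), as $\varepsilon\downarrow0$ this tends almost surely to $Xb$ if $-s<X<0$, and to $Xa$ otherwise. The sum of the $n$ messages therefore tends to $Ta+Uu$, where
$$T=\sum_iX_i,\qquad U=\sum_i|X_i|\,\mathbf 1\{-s<X_i<0\}\le ns .$$

Since $\|Q(x)\|\le\|x\|$, the update has an integrable bound that is uniform in $\varepsilon\le1$. Fatou's lemma, (10) and $\mathbb ET=0$ give
$$\liminf_{\varepsilon\downarrow0}\ n\,\mathbb E\langle G(\mu),w\rangle\ \ge\ \kappa\,\mathbb EU-\|u\|\|w\|\,\mathbb E\big[U\,\omega(ns\|u\|/|T|)\big].$$

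Because $n\ge2$, the conditional density of $T$ given any one $X_i$ is at most 1. Conditioning separately in each summand of $U$ shows that the last expectation is $o(\mathbb EU)$ as $s\downarrow0$. Fix $s$ so that the right side is at least $\kappa\,\mathbb EU/2>0$. This choice does not depend on $R$.

Finally, $\limsup_{\varepsilon\downarrow0}\mathbb E\|G(\mu)\|\le\|z\|$. Hence
$$\limsup_{\varepsilon\downarrow0}\frac{D(\mu)}{\varepsilon}\le s\|u\|\|z\|-\frac{R\kappa\,\mathbb EU}{2n}.$$
Choose $R$ so that this is negative, and then choose $\varepsilon$ small. ∎

### A.6 Proof of Proposition 2

Put $y_t=\langle v,x_t\rangle$. Let $\Gamma_t$ be independent copies of $\langle G(v),v\rangle$, whose mean is $D(v)$.

1. By oddness and homogeneity, $y_{t+1}=y_t(1-\eta_t\Gamma_t)$. If $D(v)=-\gamma$, then $\mathbb Ey_T=\prod_{t<T}(1+\gamma\eta_t)$, and Jensen's inequality gives the bound. If $D(v)>0$, each step multiplies $\mathbb Ey_t^2$ by $1-2\eta D(v)+\eta^2\mathbb E\Gamma_0^2$. This is less than 1 for small $\eta$.

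2. As long as $y_t>0$, we have $y_{t+1}=y_t-\eta\Gamma_t$. This random walk has positive drift. With positive probability it stays positive and tends to infinity.

3. The function $y\mapsto\mathbb E\langle G(yv),v\rangle$ is continuous, so it is negative on some interval $[1-\delta,1]$ with $0<\delta<1/2$. Let $\psi$ be smooth and nonincreasing, equal to 1 below $1-\delta$ and to 0 above 1. We claim that
$$\mathbb E[\psi(y_{t+1})\mid y_t]\le\psi(y_t)+C_0\eta_t^2 .$$
The increment $y_{t+1}-y_t$ has conditional second moment $\mathcal O(\eta_t^2(1+y_t^2))$. For $|y_t|\le2$, the claim follows from Taylor's formula, whose first-order term has nonpositive mean. For $|y_t|>2$, the value of $\psi$ changes only if the increment is at least $|y_t|/2$ in size, and Markov's inequality applies. Optional stopping now bounds the probability that $y_t$ ever reaches $(-\infty,1-\delta]$ by $C_0\sum_t\eta_t^2$. ∎

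### A.7 Proof of Theorem 4

**Part 1.** The quantity $D$ is a sum over layers, and each term depends only on the law of the noise in that layer. So we work in one layer. There the entries $g_l^i\sim\mathcal N(\mu_l,\sigma_l^2)$ of the stochastic gradients are independent.

Fix $l$. Condition on the magnitudes of all entries, and on the signs in all coordinates other than $l$. This determines the set $J$ of workers that send coordinate $l$. Whether the master keeps this coordinate then depends only on $|Y|$, where $Y=\sum_{i\in J}g_l^i$.

Each sign pattern of $(g_l^i)_{i\in J}$ has conditional probability proportional to $e^{\mu_lY/\sigma_l^2}$. Pairing opposite patterns gives
$$\mathbb E[\mu_lG_l]=\mathbb E\Big[|\mu_lG_l|\tanh\frac{n|\mu_lG_l|}{\sigma_l^2}\Big]\ge0.\tag{11}$$

Now let $l$ maximize $|\mu_l|$ in the layer, and write $M=|\mu_l|$ and $\sigma=\sigma_l$. We may assume $M>0$. Consider the event that, for every worker, $\operatorname{sign}(\mu_l)\xi_l^i>\sigma$ and all other noise entries of the layer are smaller than $\sigma$ in magnitude. Its probability is at least some $p>0$ that does not depend on $\mu$.

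On this event, coordinate $l$ is the largest at every worker and at the master, and $|G_l|\ge M+\sigma$. By (11) and $\tanh t\ge t/(1+t)$, the layer contributes at least
$$p\,\frac{M^2(M+\sigma)^2}{\sigma^2+M(M+\sigma)}\ \ge\ pM^2\ \ge\ \frac p{d_j}\|\mu^j\|^2 .$$

**Part 2.** Take the example of Theorem 3 for Top 1 in $\mathbb R^2$, and place its two coordinates in different layers. Set $\mu=0$ elsewhere. Give $k-1$ further coordinates independent noise of variance $\Lambda$, and give the remaining coordinates independent noise of variance $1/\Lambda$. This covariance has the required form.

Couple all values of $\Lambda$ by scaling the same standard normal variables. Almost surely, for large $\Lambda$, every worker and the master select the $k-1$ high-variance coordinates and the larger of the two special coordinates. On the special coordinates, the update then equals that of the planar example. By dominated convergence, $D(\mu)$ tends to the planar value, which is negative. ∎
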